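\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Elin}{E^{\mathrm{lin}}}
\newcommand{\Eplan}{E^{\mathrm{plan}}}
\newcommand{\Elearn}{E^{\mathrm{learn}}}

\title{Kernel-by-Kernel Lower Bounds for Finite Model Approximations and Quantized Q-Learning via Occupation Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

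\begin{abstract}
For Markov decision processes (MDPs) on possibly unbounded subsets of $\R^n$, Bi\c{c}er, Kara and Y\"uksel bounded the error of a quantized model by a distortion integrated against occupation measures. We prove a converse that holds for each individual transition kernel. The action set is finite with at least two elements, and errors are taken in the worst case over bounded Lipschitz costs. Let $\Phi_M$ be the largest $M$-point quantization error of a discounted occupation measure, with distances truncated at one. Every deterministic method that makes $M$ adaptive linear measurements of the cost, and so every model with $M$ bins and arbitrary weights, has value error and policy loss at least $c_n\Phi_{2M}/\log(e/\Phi_{2M})$. If the kernel is Lipschitz in total variation, then $2M$ bins give error $O(\Phi_M)$ in planning. For such kernels, $2kM$ bins designed for the kernel give error $O(\Phi_M^{k/(k+1)})$ for the limit of quantized Q-learning, provided that the invariant measure of the exploration has full support. Planning and learning then have the same optimal convergence exponent, which is that of one least favorable occupation measure. Examples show that the logarithm in the converse cannot be removed, and that learning can need a logarithmic factor more bins than planning to reach a comparable value error. The bounds extend to the average cost criterion under a minorization condition.
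\end{abstract}

\noindent\textbf{Key words.} Quantizer design, MDP, reinforcement learning, occupation measures, lower bounds

\noindent\textbf{AMS subject classifications.} 90C40, 93E20, 41A46

\section{Introduction}

An MDP with a continuous state space can be solved approximately by grouping its states into bins and solving the resulting finite model. Such a model can also be learned, by running Q-learning on the bin labels \cite{SYL,KSY}. Bi\c{c}er, Kara and Y\"uksel \cite{BKY} bounded the error of this approach by a quantization distortion integrated against occupation measures, and they designed quantizers for unbounded spaces by making the bound small. They also stressed that the weights inside the bins are design variables in planning, but are imposed by the exploration in learning. This raises two questions. For a given system, could some design be much more accurate than the occupation measure bound suggests? And how much is lost when the weights cannot be chosen? We answer both questions kernel by kernel, for the worst case over Lipschitz costs.

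The main obstacle to a lower bound is that weights may be diffuse, so that a finite model can integrate the cost exactly. For a chain without control, a single bin weighted by the occupation measure gives the exact value for every cost. We show that once there is a second action, no choice of bins and weights improves on the optimized bound by more than a logarithm, up to a constant factor in the number of bins.

\subsection{Related Literature}

Convergence of quantized models and of quantized Q-learning was established in \cite{SYL,KSY}; see \cite{KY} for the average cost criterion. Under a drift condition of order $m>1$, the rate obtained in \cite{BKY} with $M$ bins in $\R^n$ is $M^{-(1-1/m)/n}$. Van Roy \cite{VR} showed that weights matched to the dynamics can substantially improve state aggregation. Instance-dependent guarantees for adaptive discretization appear in \cite{SBY,CK}, where they concern online regret and depend on the gaps of one fixed reward. Asking one design to serve all costs is in the spirit of reward-free learning \cite{JKSY}.

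The lower bounds that we know of concern specially chosen systems. Chow and Tsitsiklis \cite{CT} determined the number of point evaluations that dynamic programming needs in the worst case over a class of kernels and costs. Saldi, Y\"uksel and Linder \cite{SYL} obtained a loss of order $M^{-1/n}$ in an example, by applying the Shannon lower bound to a continuous action that must be replaced by one of $M$ values. Neither result identifies the best rate for a given kernel.

Our tools come from approximation theory and clustering. Dereich, M\"uller-Gronbach and Ritter \cite{DMR} related the integration of Lipschitz functions from point values to quantization errors, and we borrow their bump functions on Voronoi cells. Kesseb\"ohmer and Wiegmann \cite{KW} found the upper approximation order of the Gelfand widths of Sobolev balls in $L^q(\mu)$, for measures $\mu$ on the unit cube. Lemma~\ref{lem:width} below treats the Lipschitz class at every fixed $M$, for every probability measure on $\R^n$. The extreme point argument in its proof is classical \cite{Pinkus}, as is the treatment of adaptive measurements \cite{TWW}. Our quantizer uses the filtering technique of Lin and Vitter \cite{LV} for the $k$-median problem.

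\subsection{Model and Cost Criteria}

The state space $\X\subset\R^n$ is a Borel set. The action space $\U$ is finite, and $|\U|\ge2$ throughout. The system is given by a stochastic kernel $\T(\cdot|x,u)$ and an initial law $\kappa$, which may be a point mass. The set $\Gamma$ of admissible policies contains all history-dependent policies, with randomization allowed, and $\Gamma_s$ is the set of randomized stationary policies. For $0<\beta<1$ and a cost $c$, let
\[
J(\gamma)=\E^\gamma\Big[\sum_{t\ge0}\beta^tc(X_t,U_t)\Big],\qquad J^*=\inf_{\gamma\in\Gamma}J(\gamma).
\]
We write $J^*_\beta(x)$ for the optimal value from the state $x$, so that $J^*=\int J^*_\beta\,d\kappa$. The average cost is $\limsup_{T\to\infty}\frac1T\E^\gamma\sum_{t<T}c(X_t,U_t)$.

The cost ranges over
\[
\mathcal C=\big\{c:\X\times\U\to[0,1]\ :\ |c(x,u)-c(x',u)|\le\|x-x'\|_1\text{ for all }x,x',u\big\}.
\]
Other bounds and Lipschitz constants reduce to this case by rescaling. The quantizers of \cite{BKY} are of the kind we study: they may depend on the dynamics, and one quantizer serves the whole class. Since costs are bounded, the relevant distance is
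\[
\rho(x,x')=\min\{1,\|x-x'\|_1\},\qquad \rho(x,S)=\min_{z\in S}\rho(x,z).
\]

Let $\mu^\gamma_t$ be the law of $X_t$ under $\gamma$, and let $\mu^\gamma_\beta=(1-\beta)\sum_t\beta^t\mu^\gamma_t$ be the normalized occupation measure. The set $\mathcal M=\{\mu_\beta^\gamma:\gamma\in\Gamma\}$ is closed under countable mixtures, since a policy can be drawn at random at time zero. Each of its elements is the occupation measure of some $\gamma\in\Gamma_s$ \cite{Borkar}. We define
\begin{equation}\label{eq:Phi}
D_M(\mu)=\inf_{S\subset\R^n,\ 1\le|S|\le M}\int\rho(x,S)\,\mu(dx),
\qquad
\Phi_M=\sup_{\mu\in\mathcal M}D_M(\mu).
\end{equation}
Logarithms are natural unless a base is shown.

\subsection{Contributions}

\textbf{(i)} Theorem~\ref{thm:converse} shows that for every kernel, any deterministic method that makes $M$ linear measurements of the cost has worst-case error at least of order $\Phi_{2M}/\log(e/\Phi_{2M})$. No continuity or stability is assumed.
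\textbf{(ii)} For kernels that are Lipschitz in total variation, Theorem~\ref{thm:plan} gives a quantizer with $2M$ bins and error $O(\Phi_M)$. Theorem~\ref{thm:log} shows that the logarithm separating the two bounds is needed in general. Theorem~\ref{thm:average} extends the bounds to the average cost criterion under minorization.
\textbf{(iii)} For the same kernels, and for exploration whose invariant measure has full support, Theorem~\ref{thm:learn} gives error $O(\Phi_M^{k/(k+1)})$ for the learned model with $2kM$ kernel-dependent bins. Corollary~\ref{cor:exponent} then identifies the optimal convergence exponent, which is the same for planning and learning.
\textbf{(iv)} Theorem~\ref{thm:gap} shows that, for the value error, this trade-off between bins and accuracy in learning is optimal up to a constant factor in $k$.

\section{Lower Bounds on Finite Model Approximations}

\subsection{Approximate Models and Their Errors}

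We use the finite model of \cite{SYL,KSY,BKY}. Partition $\X$ into Borel bins $B_1,\dots,B_M$, and choose a probability measure $\hat\pi_i$ on each $B_i$. The model has costs and transition probabilities
\[
C^*(i,u)=\int c(x,u)\,\hat\pi_i(dx),\qquad P^*(j|i,u)=\int\T(B_j|x,u)\,\hat\pi_i(dx).
\]
Its optimal value function $\hat J_\beta$ and its Q-function $\hat Q$ are extended to $\X$ as constants on the bins. The model returns the estimate $\hat J=\int\hat J_\beta\,d\kappa$ and the greedy policy $\hat\gamma$, with ties broken by a fixed order on $\U$.

The converse covers a larger class of methods. A \emph{measurement} consists of linear functionals $(\ell^u)_{u\in\U}$ on the bounded Lipschitz functions on $\X$, and it reveals the numbers $\ell^u(c(\cdot,u))$, $u\in\U$. An \emph{$M$-scheme} is a deterministic procedure that knows $\T,\kappa,\beta$, makes at most $M$ measurements, and returns a number $\hat J$ and a policy $\hat\gamma\in\Gamma$. Each measurement may depend on the earlier answers. A finite model with $M$ bins is an $M$-scheme, because it sees $c$ only through $C^*$. So is a method that refines its bins in response to the averages it has seen, if it examines at most $M$ bins in total.

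The \emph{value error} and the \emph{policy loss} of a scheme are
\[
\sup_{c\in\mathcal C}|\hat J-J^*|\qquad\text{and}\qquad\sup_{c\in\mathcal C}\big(J(\hat\gamma)-J^*\big).
\]
Unless we say otherwise, every statement about ``the error'' holds for each of these two criteria. We denote the infimum of the error
\begin{itemize}
\item over all $M$-schemes by $\Elin_M$;
\item over all finite models with at most $M$ bins by $\Eplan_M$;
\item over all finite models with at most $M$ bins, $\pi(B_i)>0$ and $\hat\pi_i=\pi(\cdot|B_i)$ by $\Elearn_M$. Here $\pi$ is the invariant probability measure of a given exploration policy (see Section~\ref{sec:learn}).
\end{itemize}
These sequences are nonincreasing, and $\Elin_M\le\Eplan_M\le\Elearn_M$.

\subsection{A Converse for the Discounted Cost Criterion}

Set $K_n=100n(n+1)$. The following lemma says that $M$ linear measurements of a Lipschitz function always leave an $L^1(\mu)$ uncertainty of the order of $D_{2M}(\mu)$.

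\begin{lemma}\label{lem:width}
Let $\mu$ be a probability measure on $\R^n$, and let $\ell_1,\dots,\ell_M$ be linear functionals on the bounded Lipschitz functions on $\R^n$. There is a function $f:\R^n\to[-\frac12,\frac12]$, $1$-Lipschitz for $\|\cdot\|_1$, such that
\[
\ell_1(f)=\dots=\ell_M(f)=0\qquad\text{and}\qquad\int|f|\,d\mu\ge\frac{D_{2M}(\mu)}{K_n}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:width}. Evaluations at the points of $S$ force $|f|\le\rho(\cdot,S)$, so the lemma is sharp up to $K_n$ and the doubling of $M$. Our main result transfers it to the control problem.

\begin{theorem}\label{thm:converse}
For every stochastic kernel $\T$, initial law $\kappa$, discount factor $\beta$ and $M\ge1$,
\begin{equation}\label{eq:converse}
\Elin_M\ \ge\ \frac{\Phi_{2M}}{8K_n\log(eK_n/\Phi_{2M})},
\end{equation}
where the right side is read as $0$ if $\Phi_{2M}=0$. Moreover,
\begin{equation}\label{eq:converse2}
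\Elin_M\ \ge\ \frac1{4K_n}\,\sup_{\gamma\in\Gamma,\ t\ge0}\beta^tD_{2M}(\mu^\gamma_t).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:converse}. It hides the function $f$ in the cost of one action. A controller who sees the state can react to the sign of $f$, while the scheme cannot tell $f$ from $-f$ or from $0$.

\subsection{A Quantizer That Meets the Converse}

Upper bounds need the regularity used in \cite{KSY,BKY}. We write $\|\nu\|_{TV}=\sup_{|g|\le1}|\int g\,d\nu|$.

\begin{assumption}\label{ass:tv}
There is $\alpha_T\ge2$ such that $\|\T(\cdot|x,u)-\T(\cdot|x',u)\|_{TV}\le\alpha_T\|x-x'\|_1$ for all $x,x'\in\X$ and $u\in\U$.
\end{assumption}

The normalization $\alpha_T\ge2$ loses no generality. Put $C_0=\alpha_T/(1-\beta)^2$. For a finite model, let
\[
\bar L(x)=\int\rho(x,x')\,\hat\pi_i(dx')\quad(x\in B_i),\qquad\Lambda=\sup_{\mu\in\mathcal M}\int\bar L\,d\mu .
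\]
The next lemma is the bound of \cite[Theorem 2.3]{BKY}, with the distance truncated and the policy loss included.

\begin{lemma}\label{lem:bky}
Under Assumption~\ref{ass:tv}, the error of every finite model is at most $C_0\Lambda$.
\end{lemma}

Every model with $M$ bins has $\Lambda\ge\Phi_M$. Indeed, given $\mu$, Fubini's theorem provides points $y_i$ with $\int_{B_i}\rho(x,y_i)\,\mu(dx)\le\int_{B_i}\bar L\,d\mu$. In the other direction there is an issue of order: in \eqref{eq:Phi} the points are chosen after the policy, whereas a quantizer must serve all policies at once. Exchanging the order costs only constants.

\begin{theorem}\label{thm:plan}
For every kernel and every $\varepsilon>\Phi_M$ there is a set $Z\subset\X$ with $1\le|Z|\le2M-1$ such that
\begin{equation}\label{eq:codebook}
\sup_{\mu\in\mathcal M}\int\rho(x,Z)\,\mu(dx)\le12\varepsilon .
\end{equation}
Consequently, under Assumption~\ref{ass:tv}, $\Eplan_{2M}\le12C_0\Phi_M$.
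\end{theorem}

Both results are proved in Appendix~\ref{app:plan}. Thus $\Phi_M$ is, up to constants and a doubling of $M$, the optimized value of the truncated occupation measure bound. By Theorem~\ref{thm:converse} it is also within a logarithm of the best that any scheme can do.

We illustrate this under the drift condition of \cite{BKY}: for some $m>1$, $\alpha\in(0,1]$ and $b\ge0$,
\begin{equation}\label{eq:drift}
\int\|x'\|_1^m\,\T(dx'|x,u)\le(1-\alpha)\|x\|_1^m+b\qquad(x\in\X,\ u\in\U).
\end{equation}

\begin{corollary}\label{cor:density}
Suppose that Assumption~\ref{ass:tv} and \eqref{eq:drift} hold, that $\int\|x\|_1^m\,d\kappa<\infty$, and that some $\mu^\gamma_t$ is not singular with respect to Lebesgue measure. Then $\Elin_M$ and $\Eplan_M$ are both of exact order $M^{-1/n}$.
\end{corollary}

\begin{proof}
By \eqref{eq:drift}, the measures in $\mathcal M$ have uniformly bounded $m$th moments. Pierce's lemma \cite[Chapter 6]{GL} states that $D_M(\mu)\le C(1+\int\|x\|_1^m\,d\mu)M^{-1/n}$ for $M\ge C$, where $C$ depends only on $n$ and $m>1$. Theorem~\ref{thm:plan} now gives the upper bound. For the lower bound, $\mu^\gamma_t$ dominates $v$ times Lebesgue measure on a set $A$, for some $v>0$ and $0<|A|<\infty$. Any $2M$ balls of radius $r=\frac12(|A|/4M)^{1/n}$ cover at most half of $A$. Hence $D_{2M}(\mu^\gamma_t)\ge\frac12v|A|\min\{1,r\}$, and \eqref{eq:converse2} applies.
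\end{proof}

So for each such kernel the exponent $(1-1/m)/n$ of \cite{BKY} can be raised to $1/n$ and no further. For singular kernels the answer can depend on the discount factor.

\begin{example}\label{ex:tree}
Let $\X=\{1,2,\dots\}$, $\U=\{0,1\}$, $\kappa=\delta_1$ and $0<p<\frac12$. From $x$ the state moves to $2x+u$ with probability $p$, and to $1$ otherwise. Assumption~\ref{ass:tv} holds with $\alpha_T=2$, and \eqref{eq:drift} holds for $1<m<\log_2(1/p)$.

Call $\{2^t,\dots,2^{t+1}-1\}$ level $t$. Under every policy, the levels from $t$ on have total occupation mass $(\beta p)^t$. Thus $\Phi_{2^t}\le(\beta p)^t$. Under uniformly random actions, $\mu_t^\gamma$ gives mass $(p/2)^t$ to each point of level $t$. If $2M\le2^{t-1}$, any $2M$ points leave at least half of this level at distance $\frac12$ or more, so $D_{2M}(\mu^\gamma_t)\ge p^t/4$. By \eqref{eq:converse2} and Theorem~\ref{thm:plan}, both $\Elin_M$ and $\Eplan_M$ have exact order $M^{-\log_2(1/(\beta p))}$.

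A deterministic stationary policy visits only one state of each level, so its occupation measure has $D_M\le(\beta p)^M$. Randomized policies therefore cannot be left out of \eqref{eq:Phi}. In particular, choosing medians separately for each deterministic policy, as one might read \cite[Corollary 2.5]{BKY}, does not give an achievable error.
\end{example}

The next result shows that diffuse weights really can gain a logarithm over the occupation measure bound, even when they come from exploration.

\begin{theorem}\label{thm:log}
Fix $\beta$ and put $a=\beta/2$. For all integers $H,L\ge1$ there is a system with $n=1$, two actions and a deterministic initial state with the following properties. Assumption~\ref{ass:tv} holds with $\alpha_T=2$. For each $m>1$, \eqref{eq:drift} holds with constants depending only on $m$. With $M=HL+1$ and uniformly random exploration,
\[
\Elearn_M\le\frac{2a^H}{(1-\beta)L},\qquad\Phi_{kM}\ge\frac{(1-\beta)Ha^H}{64kL}\quad\text{for all integers }k\ge1 .
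\]
\end{theorem}

The proof is in Appendix~\ref{app:log}. For fixed $k$ and $L\le2^H$ we have $\log(e/\Phi_{kM})=O(H)$, and therefore
\[
\Elin_M\le\Elearn_M\le C(\beta,k)\,\frac{\Phi_{kM}}{\log(e/\Phi_{kM})}.
\]
Thus the order of \eqref{eq:converse} cannot be improved, even if $2M$ is replaced by a larger multiple of $M$.

\subsection{The Average Cost Criterion}

\begin{assumption}\label{ass:minor}
There are $\delta\in(0,1)$ and a probability measure $\kappa$ such that $\T(\cdot|x,u)\ge\delta\kappa(\cdot)$ for all $x,u$.
\end{assumption}

Under this condition each $\gamma\in\Gamma_s$ has a unique invariant probability measure $\pi_\gamma$, and optimal average costs do not depend on the initial state. A finite model is now solved through its average cost optimality equation.

\begin{theorem}\label{thm:average}
Let Assumption~\ref{ass:minor} hold. Define the errors with the average cost criterion, and put $\Phi_M=\sup_{\gamma\in\Gamma_s}D_M(\pi_\gamma)$. Then \eqref{eq:converse} holds with its right side multiplied by $\delta$. Under their additional hypotheses, the error bounds of Theorem~\ref{thm:plan} and of Theorem~\ref{thm:learn} below hold with $C_0=\alpha_T/(\delta(1-\delta))$.
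\end{theorem}

The proof is in Appendix~\ref{app:average}.

\section{Quantizer Design for Quantized Q-Learning and Empirical Model Learning}\label{sec:learn}

\subsection{The Learned Model}

Suppose that actions are drawn independently from a fixed distribution charging every action, and that the state process is ergodic with invariant probability measure $\pi$. If every bin is visited and the step sizes are the reciprocals of the visit counts, quantized Q-learning converges to the Q-function of the finite model with weights $\pi(\cdot|B_i)$. See \cite[Theorem 9]{KSY} for the precise conditions. Empirical model learning leads to the same model \cite[Section 3.2]{BKY}. This is the reason for the definition of $\Elearn_M$, and our proofs use only that definition. It concerns the limit of infinite data, and it lets the bins depend on the kernel. Comparing it with $\Eplan_M$ therefore isolates the cost of not choosing the weights.

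\subsection{Error Bounds and the Optimal Exponent}

In planning, each bin can put all of its weight on a point of $Z$. In learning, the weight may lie anywhere in the bin. We therefore cut the Voronoi cells of $Z$ into shells, whose diameters are controlled by their distance from $Z$.

\begin{theorem}\label{thm:learn}
Let Assumption~\ref{ass:tv} hold, and suppose that $\pi$ charges every nonempty relatively open subset of $\X$. For all integers $k,M\ge1$,
\[
\Elearn_{2kM}\le48\,C_0\,\Phi_M^{\,k/(k+1)}.
\]
In particular, if $\Phi_M>0$ and $k\ge\log(1/\Phi_M)$, then $\Elearn_{2kM}\le48e\,C_0\Phi_M$.
\end{theorem}

The proof is in Appendix~\ref{app:learn}. The bins depend on $\pi$ only through its null sets, and nothing is required of the weight on the overflow bin.

For a nonincreasing sequence $a_M\ge0$, call the $\liminf$ and the $\limsup$ of $\log(1/a_M)/\log M$ its \emph{lower} and \emph{upper exponents}. For $a_M=D_M(\mu)$, their reciprocals are the upper and lower quantization dimensions of $\mu$ in the metric $\rho$; see \cite{GL}.

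\begin{corollary}\label{cor:exponent}
Under the hypotheses of Theorem~\ref{thm:learn} there is a policy $\gamma^\circ\in\Gamma_s$ such that the five sequences
\[
\Elin_M,\qquad\Eplan_M,\qquad\Elearn_M,\qquad\Phi_M,\qquad D_M(\mu_\beta^{\gamma^\circ})
\]
have the same lower exponent and the same upper exponent.
\end{corollary}

\begin{proof}
By monotonicity, replacing $M$ by a fixed multiple does not change either exponent. Theorem~\ref{thm:converse} shows that the exponents of $\Elin_M$ are at most those of $\Phi_M$. Theorem~\ref{thm:learn} shows that the exponents of $\Elearn_M$ are at least $k/(k+1)$ times those of $\Phi_M$, for every $k$. This settles the first four sequences.

For $j\ge1$ choose $\mu_j\in\mathcal M$ with $D_{2^j}(\mu_j)\ge\Phi_{2^j}/2$. The mixture $\sum_j\mu_j/(j(j+1))$ equals $\mu_\beta^{\gamma^\circ}$ for some $\gamma^\circ\in\Gamma_s$. If $2^{j-1}<M\le2^j$, then
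\[
\frac{\Phi_{2M}}{2j(j+1)}\le D_M(\mu_\beta^{\gamma^\circ})\le\Phi_M .
\]
Since $j=O(\log M)$, the fifth sequence has the same exponents.
\end{proof}

\subsection{The Price of Learning}

Although the exponents agree, the extra factor $k$ in Theorem~\ref{thm:learn} is necessary.

\begin{theorem}\label{thm:gap}
Let $k,M\ge1$ be integers, let $0<\theta\le\frac12$, and put $\varepsilon=k\theta^k/M$. There are a finite set $\X\subset[0,1]$, an initial law, and a kernel satisfying Assumption~\ref{ass:tv} with $\alpha_T=2$, such that
\[
\Phi_{M+1}\le\varepsilon,\qquad\Eplan_{M+1}\le C_0\varepsilon .
\]
Every exploration policy has the same invariant measure, which has full support, and for the value error
\[
\Elearn_N\ge\frac{\varepsilon}{16\,\theta}\qquad\text{whenever }1\le N\le kM/2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:gap}. Two regimes are of interest.

First fix $k$ and $M$, and let $\theta\to0$. The lower bound is then a constant times $\varepsilon^{1-1/k}$. Using $8k$ in place of $k$, and noting that $2k(M+1)\le4kM$, we see that the power $1-1/(k+1)$ in Theorem~\ref{thm:learn} cannot be replaced by any power above $1-1/(8k)$.

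Next fix a small $\theta$, and let $k\to\infty$ with $M\le2^k$. Then $k$ is of order $\log(1/\varepsilon)$. To come within any prescribed constant factor of the accuracy $\varepsilon$, learning therefore needs at least of order $M\log(1/\varepsilon)$ bins, where planning needs $M+1$. By Theorem~\ref{thm:learn}, this many bins also suffice.

\section{Concluding Remarks}

For each kernel that is Lipschitz in total variation, the optimized occupation measure bound describes the best worst-case accuracy of deterministic schemes, up to one logarithm and a constant factor in the number of bins. Giving up the choice of weights costs a logarithmic factor in the number of bins, but does not change the exponent.

Several questions remain. Our upper and lower bounds do not match in their dependence on $\beta$ and $n$. The hard cost depends on $M$ and on the scheme, so a particular cost may be much easier. We have not treated randomized schemes, nor the amount of data needed to find good bins. Finally, only Step~3 of Appendix~\ref{app:width} relies on Euclidean geometry in the general bounds. It would be interesting to know what replaces it for the belief spaces mentioned in \cite{BKY}.

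\appendix

\section{Proof of Lemma \ref{lem:width}}\label{app:width}

Let $w$ be the supremum of $\int|f|\,d\mu$ over the $1$-Lipschitz functions with $|f|\le\frac12$ that are annihilated by $\ell_1,\dots,\ell_M$. Put $N=2M$, $D_N=D_N(\mu)$ and $\lambda=D_N-D_{N+1}\ge0$. We show that $w\ge D_N/(96n(n+1))$. This gives the lemma when $D_N>0$, and otherwise $f=0$ will do. We use two families of bumps. The first is effective when $\lambda$ is large, and the second when $\lambda$ is small.

\medskip\noindent\textbf{Step 1: Combining bumps.}
Let $\phi_1,\dots,\phi_p:\R^n\to[0,\frac12]$ be $\frac12$-Lipschitz, with the sets $\{\phi_i>0\}$ pairwise disjoint. We claim that
\begin{equation}\label{eq:bumps}
w\ge\min_{|I|\le M}\ \sum_{i\notin I}\int\phi_i\,d\mu .
\end{equation}
Take an extreme point $a$ of the nonempty polytope
\[
\Big\{a\in[-1,1]^p:\ \sum_ia_i\ell_j(\phi_i)=0\text{ for }j=1,\dots,M\Big\}.
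\]
At most $M$ of its coordinates lie in $(-1,1)$. Otherwise a nonzero solution of the $M$ equations would be supported on those coordinates, and we could move from $a$ along it in both directions.

Let $f=\sum_ia_i\phi_i$. Then $|f|\le\frac12$, and every $\ell_j$ annihilates $f$. For any two points, at most two of the $\phi_i$ are nonzero at either of them, so $f$ is $1$-Lipschitz. Finally $\int|f|\,d\mu=\sum_i|a_i|\int\phi_i\,d\mu$, which proves \eqref{eq:bumps}.

\medskip\noindent\textbf{Step 2: Bumps on Voronoi cells.}
This construction follows \cite[Theorem 3]{DMR}. Let $\eta>0$, and choose a set $S$ of exactly $N+1$ points with $\int\rho(x,S)\,d\mu\le D_{N+1}+\eta$. For $z\in S$ put
\[
\phi_z(x)=\tfrac14\big(\rho(x,S\setminus\{z\})-\rho(x,S)\big).
\]
This function is $\frac12$-Lipschitz and takes values in $[0,\frac14]$. It is positive only where $z$ is the unique nearest point of $S$. Since $S\setminus\{z\}$ has $N$ points, $\int\phi_z\,d\mu\ge(\lambda-\eta)/4$. Applying \eqref{eq:bumps} to these $2M+1$ functions and letting $\eta\to0$ gives
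\begin{equation}\label{eq:lambda}
M\lambda\le4w .
\end{equation}

\medskip\noindent\textbf{Step 3: Bumps on cubes away from a good codebook.}
Now choose $S$ with $|S|\le N$ such that $r=\rho(\cdot,S)$ satisfies $\int r\,d\mu\le D_N+\eta$. For $j\ge0$ let $\Omega_j=\{2^{-j-1}<r\le2^{-j}\}$. We have $\sum_j2^{-j}\mu(\Omega_j)\ge\int r\,d\mu\ge D_N$. Hence either the even or the odd indices form a set $\mathcal J$ with
\[
\sum_{j\in\mathcal J}2^{-j}\mu(\Omega_j)\ge D_N/2 .
\]

For $j\in\mathcal J$ take a grid of open cubes of side $s_j=2^{-j}/(8n)$, and let $d_j(x)$ be the distance from $x$ to the union of the grid hyperplanes. If the grid is shifted uniformly at random, $d_j(x)$ is the minimum of $n$ independent uniform variables on $[0,s_j/2]$, and so has mean $s_j/(2(n+1))$. We can therefore fix a shift for which
\[
\int_{\Omega_j}d_j\,d\mu\ge\frac{2^{-j}\mu(\Omega_j)}{16n(n+1)} .
\]
Let $\mathcal R_j$ be the family of cubes of this grid that meet $\Omega_j$. Each has $\ell_1$-diameter $2^{-j}/8$, so
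\begin{equation}\label{eq:whitney}
\tfrac38\,2^{-j}\le r\le\tfrac98\,2^{-j}\quad\text{on every }R\in\mathcal R_j .
\end{equation}
Distinct elements of $\mathcal J$ differ by at least $2$, and $\frac14\cdot\frac98<\frac38$. Thus all the cubes in $\bigcup_{j\in\mathcal J}\mathcal R_j$ are pairwise disjoint.

For $R\in\mathcal R_j$ let $\phi_R=\frac12d_j\mathbf 1_R$, which is half the distance to the complement of $R$. It is $\frac12$-Lipschitz and at most $s_j/4$. By the choice of the shifts and of $\mathcal J$,
\begin{equation}\label{eq:total}
\sum_R\int\phi_R\,d\mu\ge\frac{D_N}{64n(n+1)} .
\end{equation}

No single cube contributes much to this sum. By \eqref{eq:whitney}, adding the center of $R\in\mathcal R_j$ to $S$ lowers $r$ by at least $2^{-j}/4$ throughout $R$. The enlarged set has at most $N+1$ points, so $2^{-j}\mu(R)/4\le\lambda+\eta$. It follows that
\[
\int\phi_R\,d\mu\le\frac{2^{-j}\mu(R)}{32n}\le\frac{\lambda+\eta}{8n}.
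\]
Apply \eqref{eq:bumps} to finite subfamilies that exhaust the sum in \eqref{eq:total}, and then let $\eta\to0$. Using \eqref{eq:lambda}, we obtain
\[
w\ge\frac{D_N}{64n(n+1)}-\frac{M\lambda}{8n}\ge\frac{D_N}{64n(n+1)}-\frac w2 .
\]
Hence $w\ge D_N/(96n(n+1))$. \qed

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

Fix an $M$-scheme and two distinct actions $u_1,u_2$.

\medskip\noindent\textbf{Step 1: Costs that the scheme cannot distinguish.}
Run the scheme on the constant cost $c_0=\frac12$. Let $\ell_1,\dots,\ell_M$ be the functionals that it applies to the action $u_1$, padded with zeros if necessary. We regard them as functionals of functions on $\R^n$, by restriction to $\X$. Let $f$ be any $1$-Lipschitz function with $|f|\le\frac12$ that they annihilate, and put
\[
c_\pm(x,u)=\tfrac12\pm f(x)\mathbf 1_{\{u=u_1\}} .
\]
Both costs belong to $\mathcal C$. By induction on the measurements, the scheme asks the same questions and gets the same answers for $c_0$, $c_+$ and $c_-$. It therefore returns the same $\hat J$ and $\hat\gamma$ in all three cases.

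Define
\[
G(\gamma)=\E^\gamma\sum_{t\ge0}\beta^tf(X_t)\mathbf 1_{\{U_t=u_1\}},\qquad s=\sup_\gamma G(\gamma)-\inf_\gamma G(\gamma).
\]
With $J_0=1/(2(1-\beta))$, the optimal values for $c_0,c_+,c_-$ are $J_0$, $J_0+\inf G$ and $J_0-\sup G$. One of the last two differs from $J_0$ by at least $s/2$, so the value error is at least $s/4$. The losses of $\hat\gamma$ for $c_+$ and $c_-$ are $G(\hat\gamma)-\inf G$ and $\sup G-G(\hat\gamma)$. They add up to $s$, so the policy loss is at least $s/2$. In both cases
\begin{equation}\label{eq:spread}
\text{error}\ \ge s/4 .
\end{equation}

\medskip\noindent\textbf{Step 2: Reacting to the sign of $f$.}
Fix $\gamma\in\Gamma$ and $t\ge0$. Let $\gamma^\pm$ follow $\gamma$ before time $t$. At time $t$ it plays $u_1$ if $\pm f(X_t)>0$, and $u_2$ otherwise. After time $t$ it always plays $u_2$. The terms of $G$ before time $t$ agree for the two policies, and the terms after time $t$ vanish, wherever the state goes. Hence
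\begin{equation}\label{eq:switch}
s\ge G(\gamma^+)-G(\gamma^-)=\beta^t\int|f|\,d\mu^\gamma_t .
\end{equation}
Choosing $f$ by Lemma~\ref{lem:width} with $\mu=\mu^\gamma_t$, and using \eqref{eq:spread}, proves \eqref{eq:converse2}.

\medskip\noindent\textbf{Step 3: Summing over time.}
Fix $\gamma$ with $D_{2M}(\mu^\gamma_\beta)>0$, and now choose $f$ by Lemma~\ref{lem:width} with $\mu=\mu_\beta^\gamma$. Let $w=\int|f|\,d\mu^\gamma_\beta\in(0,\frac12]$ and $H=\lceil\log(1/w)/(1-\beta)\rceil$. Then $\beta^H\le w$ and $(1-\beta)H\le\log(e/w)$. Using \eqref{eq:switch} for $t<H$ and $|f|\le\frac12$ for $t\ge H$, we get
\[
w\le(1-\beta)Hs+\tfrac12\beta^H\le s\log(e/w)+\tfrac12w .
\]
Thus $s\ge w/(2\log(e/w))$. The function $w\mapsto w/\log(e/w)$ is continuous and increasing on $(0,1]$, and $w\ge D_{2M}(\mu^\gamma_\beta)/K_n$. Combining this with \eqref{eq:spread} and taking the supremum over $\gamma$ proves \eqref{eq:converse}. \qed

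\section{Proofs of Lemma \ref{lem:bky} and Theorem \ref{thm:plan}}\label{app:plan}

\begin{proof}[Proof of Lemma \ref{lem:bky}]
Let $F(x,u)=c(x,u)+\beta\int\hat J_\beta\,d\T(\cdot|x,u)$. If $0\le g\le1$, the integrals of $g$ against $\T(\cdot|x,u)$ and $\T(\cdot|x',u)$ differ by at most
\[
\min\{1,\tfrac12\alpha_T\|x-x'\|_1\}\le\tfrac12\alpha_T\,\rho(x,x').
\]
Since $0\le\hat J_\beta\le1/(1-\beta)$ and $\alpha_T\ge2$, the function $F(\cdot,u)$ is Lipschitz for $\rho$ with constant $\alpha_T/(2(1-\beta))$. On $B_i$ we have $\hat Q(\cdot,u)=\int F(x',u)\,\hat\pi_i(dx')$. Therefore
\[
|F(x,u)-\hat Q(x,u)|\le\frac{\alpha_T}{2(1-\beta)}\,\bar L(x).
\]
For every policy, telescoping gives
\[
J(\gamma)-\hat J=\E^\gamma\sum_{t\ge0}\beta^t\big(F(X_t,U_t)-\hat J_\beta(X_t)\big).
\]
Now $\hat Q(x,u)\ge\hat J_\beta(x)$, with equality for $u=\hat\gamma(x)$. It follows that
\[
\hat J-\tfrac12C_0\Lambda\le J^*\le J(\hat\gamma)\le\hat J+\tfrac12C_0\Lambda ,
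\]
which bounds both errors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plan}]
Choose $\eta>0$ with $2\Phi_M+5\eta\le2\varepsilon$.

\medskip\noindent\textbf{Step 1: Reduction to finitely many codebooks.}
Let $\gamma_0$ choose actions uniformly at random. Induction on $t$ gives $\mu^\gamma_t\le|\U|^t\mu^{\gamma_0}_t$ for every $\gamma$. Hence $\mathcal M$ is tight, and there is a nonempty compact $\mathcal K\subset\X$ with $\mu(\X\setminus\mathcal K)\le\eta$ for all $\mu\in\mathcal M$. Let $Y\subset\mathcal K$ be a finite $\eta$-net of $\mathcal K$, and let $\mathcal S$ be the family of nonempty subsets of $Y$ with at most $M$ points.

Given $\mu\in\mathcal M$, take at most $M$ points of $\R^n$ with distortion at most $\Phi_M+\eta$. Replace each such point $z$ by a nearest point $z'$ of $Y$. For $x\in\mathcal K$ we have $\rho(z,z')\le\rho(z,x)+\eta$, and so $\rho(x,z')\le2\rho(x,z)+\eta$. This shows that
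\[
\min_{S\in\mathcal S}\int\rho(x,S)\,\mu(dx)\le v:=2\Phi_M+4\eta\qquad\text{for every }\mu\in\mathcal M .
\]

\medskip\noindent\textbf{Step 2: A random codebook for all policies.}
As $\mu$ ranges over $\mathcal M$, the vectors $(\int\rho(x,S)\,d\mu)_{S\in\mathcal S}$ form a convex subset of $\R^{\mathcal S}$. By Step 1, it is disjoint from the open convex set $(v,\infty)^{\mathcal S}$. A separating hyperplane gives a probability vector $(p_S)$ with $\sum_Sp_S\int\rho(x,S)\,d\mu\le v$ for all $\mu\in\mathcal M$. Put
\[
r(x)=\eta+\sum_{S\in\mathcal S}p_S\,\rho(x,S).
\]
Then $r\ge\eta$, and $\int r\,d\mu\le2\varepsilon$ for all $\mu\in\mathcal M$.

\medskip\noindent\textbf{Step 3: Filtering, as in \cite{LV}.}
Let $R_1=\X$. While $R_i$ is nonempty, choose $z_i\in R_i$ with $r(z_i)\le2\inf_{R_i}r$, and set
\[
R_{i+1}=\{x\in R_i:\ \rho(x,z_i)\ge2r(x)+2r(z_i)\}.
\]
The balls $\{y:\rho(y,z_i)<2r(z_i)\}$ are pairwise disjoint. By Markov's inequality, a set $S$ drawn from $(p_S)$ meets each of them with probability greater than $\frac12$. Since $|S|\le M$, the procedure stops after at most $2M-1$ choices. Let $Z$ be the set of chosen points.

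Every $x\in\X$ lies in some $R_i\setminus R_{i+1}$. Then $r(z_i)\le2r(x)$, and
\[
\rho(x,Z)<2r(x)+2r(z_i)\le6r(x).
\]
This proves \eqref{eq:codebook}. Finally, take the Voronoi cells of $Z$ as bins, with a point mass at the center of each. Then $\bar L=\rho(\cdot,Z)$. Apply Lemma~\ref{lem:bky} and let $\varepsilon\downarrow\Phi_M$.
\end{proof}

\section{Proof of Theorem \ref{thm:log}}\label{app:log}

\noindent\textbf{Step 1: The system.}
Let $I_0=\{0\}$, and let $I_t=[2t,2t+a^{H-t}]$ for $1\le t\le H$. Let $\lambda_t$ be the uniform probability measure on $I_t$, with $\lambda_0=\delta_0$. Put $\X=\bigcup_tI_t$, $\kappa=\delta_0$ and $\U=\{0,1\}$. For $x\in I_t$ with $t<H$, let
\[
\T(\cdot|x,1)=\tfrac12\lambda_{t+1}+\tfrac12\delta_0 .
\]
In all other cases the next state is $0$.

The kernel is constant on each $I_t$, and these sets are at distance at least $1$ from each other. So Assumption~\ref{ass:tv} holds with $\alpha_T=2$. The left side of \eqref{eq:drift} is at most $\frac12(x+3)^m\le\frac34x^m+b_m$, where $b_m$ depends only on $m$. Under uniform exploration the chain returns to $0$ with probability at least $\frac12$ at each step, and its invariant measure is a mixture of $\lambda_0,\dots,\lambda_H$ with positive weights.

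\medskip\noindent\textbf{Step 2: The lower bound on $\Phi$.}
The occupation measure of the constant action $1$ dominates $(1-\beta)\sum_{t=1}^Ha^t\lambda_t$. Let $|S|\le N$, where $N\ge H$. For at least $H/2$ indices $t\ge1$, at most $2N/H$ points of $S$ lie at distance less than $\frac12$ from $I_t$. For such an index put $r=a^{H-t}H/(8N)\le\frac18$. The $r$-neighborhood of $S$ covers at most half of $I_t$, so $\int\rho(x,S)\,d\lambda_t\ge r/2$. Summing over these indices gives
\[
\Phi_N\ge\frac{(1-\beta)H^2a^H}{32N}.
\]
Now take $N=kM\le2kHL$.

\medskip\noindent\textbf{Step 3: The learned model.}
Use $\{0\}$ as one bin, and cut each $I_t$, $t\ge1$, into $L$ equal intervals. The bins in $I_t$ have length at most $h_t=a^{H-t}/L$, also for $t=0$, and the learned weights are uniform on the bins.

Fix $c\in\mathcal C$ and put $W_t=\int(\hat J_\beta-J^*_\beta)\,d\lambda_t$. Under a policy that depends only on the bins, $X_t$ is uniform on its bin given the history of bins, and the bins evolve according to $P^*$. Hence $J(\hat\gamma)=\hat J$. Both errors for the cost $c$ therefore equal $W_0$, and $W_0\ge0$.

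Let $Q^*$ be the true Q-function and let $g=Q^*(\cdot,0)-Q^*(\cdot,1)$. Since the kernel is constant on $I_t$, the function $g$ is $2$-Lipschitz there. Put $d_t=a(W_{t+1}-W_0)$ for $t<H$, and $d_H=0$. Fix a bin in $I_t$, and denote averages over it by a bar. On this bin,
\[
\hat Q(\cdot,0)=\overline{Q^*(\cdot,0)}+\beta W_0,\qquad\hat Q(\cdot,1)=\overline{Q^*(\cdot,1)}+\beta W_0+d_t .
\]
Since $J^*_\beta=Q^*(\cdot,0)-g^+$ and $\hat J_\beta=\hat Q(\cdot,0)-(\bar g-d_t)^+$, we get
\[
\hat J_\beta-\overline{J^*_\beta}=\beta W_0+\overline{g^+}-(\bar g-d_t)^+ .
\]
If $g\ge0$ on the whole bin, then $\overline{g^+}-(\bar g-d_t)^+\le d_t$. Otherwise $g$ is negative somewhere on the bin, and then $\overline{g^+}\le2h_t$. Averaging over the bins in $I_t$ gives
\begin{equation}\label{eq:maxrec}
W_t\le\beta W_0+\max\{d_t,2h_t\}\qquad(0\le t\le H).
\end{equation}
The errors of successive stages thus combine through a maximum, whereas the occupation measure bound adds them.

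We claim that $d_t\le2h_t$ for all $t$. This is true for $t=H$. If it holds for some $t\ge1$, then \eqref{eq:maxrec} and $W_0\ge0$ give $d_{t-1}=a(W_t-W_0)\le2ah_t=2h_{t-1}$. At $t=0$, \eqref{eq:maxrec} now reads $(1-\beta)W_0\le2a^H/L$. \qed

\section{Proof of Theorem \ref{thm:average}}\label{app:average}

Put $\beta=1-\delta$ and write $\T=\delta\kappa+\beta\T'$, where $\T'$ is a stochastic kernel. We compare with the discounted problem for $(\T',\kappa,\beta)$, whose quantities carry a prime. If $\T$ satisfies Assumption~\ref{ass:tv}, then so does $\T'$, with the constant $\alpha_T/\beta$.

For $\gamma\in\Gamma_s$, invariance reads $\pi_\gamma=\delta\kappa+\beta\pi_\gamma\T'_\gamma$, where $\T'_\gamma$ is the state kernel under $\gamma$. Iterating shows that $\pi_\gamma$ is the normalized occupation measure of $\gamma$ in the primed problem. Hence the two definitions of $\Phi_M$ agree, and the average cost of $\gamma$ is $\delta J'(\gamma)$.

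Let $h$ be the optimal value function of the primed problem. It is bounded, and its Bellman equation can be written as
\[
h(x)+\delta\int h\,d\kappa=\min_u\Big\{c(x,u)+\int h\,d\T(\cdot|x,u)\Big\}.
\]
This is the average cost optimality equation, so the optimal average cost is $\delta\int h\,d\kappa$. The kernel of any finite model splits in the same way, as $P^*(j|i,u)=\delta\kappa(B_j)+\beta P'(j|i,u)$. The solution of its optimality equation is unique up to an additive constant, and is given by the primed finite model. Its optimal average cost is therefore $\delta\hat J'$, and it has the same greedy policy.

Both errors of a finite model are thus $\delta$ times its primed errors. The upper bounds follow with the constant $\delta\cdot(\alpha_T/\beta)/\delta^2=\alpha_T/(\delta(1-\delta))$.

For the converse, use the costs $c_0,c_\pm$ of Appendix~\ref{app:converse}, with $G$ and $s$ defined for the primed problem. The three optimal average costs are $\frac12$, $\frac12+\delta\inf G$ and $\frac12-\delta\sup G$. So the value error is at least $\delta s/4$. Since $c_++c_-=1$, the average costs of any policy for $c_+$ and $c_-$ add up to at least $1$, and its two losses add up to at least $\delta s$. Steps 2 and 3 of Appendix~\ref{app:converse} bound $s$ from below as before. \qed

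\section{Proof of Theorem \ref{thm:learn}}\label{app:learn}

Let $\varepsilon>\Phi_M$, take $Z$ from Theorem~\ref{thm:plan}, and put $\Delta=12\varepsilon$. We construct at most $2kM$ bins of positive $\pi$-measure such that $\Lambda\le4\Delta^{k/(k+1)}$. Lemma~\ref{lem:bky} and the limit $\varepsilon\downarrow\Phi_M$ then give the first assertion, and the second is an immediate consequence. If $\Delta\ge1$, a single bin will do. So suppose that $\theta=\Delta^{1/(k+1)}<1$.

\medskip\noindent\textbf{Step 1: Shells.}
List the relatively open balls $\{x\in\X:\rho(x,z)<\theta^j\}$, for $z\in Z$ and $1\le j\le k$, in order of increasing radius. End the list with $\X$, to which we assign the radius $1$. Call these sets $O_1,\dots,O_N$, and note that $N\le k(2M-1)+1\le2kM$. Let $B_i'=O_i\setminus\bigcup_{l<i}O_l$, and for $x\in B'_i$ let $r(x)$ be the radius of $O_i$. If $r(x)=\theta^j$ with $0\le j<k$, then $\rho(x,Z)\ge\theta^{j+1}$. Hence
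\[
r(x)\le\theta^k+\rho(x,Z)/\theta\qquad(x\in\X).
\]

\medskip\noindent\textbf{Step 2: Removing null bins.}
Suppose that $\pi(B_i')=0$ and $x\in B_i'$. Every sufficiently small relative neighborhood of $x$ has positive measure and is contained in $O_i\subset B'_1\cup\dots\cup B'_i$. So $x$ lies in the closure of some $B_l'$ with $l<i$ and $\pi(B'_l)>0$. Move $x$ to the first such set.

This produces Borel bins of positive measure, each contained in the closure of the corresponding $B'_l$. The radii are nondecreasing along the list, so the bin of any $x$ has $\rho$-diameter at most $2r(x)$. Thus $\bar L\le2r$, whatever the weights are. By \eqref{eq:codebook},
\[
\Lambda\le2\theta^k+2\Delta/\theta=4\Delta^{k/(k+1)}. \tag*{\qed}
\]

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

\noindent\textbf{Step 1: The system.}
Let $\X$ consist of the point $1$ and the points
\[
x_{s,j}=\frac{s+\theta^j}{M},\qquad0\le s<M,\quad1\le j\le k .
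\]
Put $\kappa(\{x_{s,j}\})=\theta^{k-j}/(\sigma M)$, where $\sigma=\sum_{j=1}^k\theta^{k-j}\in[1,2]$. Let $\eta=\varepsilon/(16k)$, and let $\pi$ give the $i$th point of $\X$ from the right a mass proportional to $\eta^i$. Conditioned on any nonempty subset of $\X$, the measure $\pi$ puts mass at least $1-\eta$ on the rightmost point of that subset.

Set $\T(\cdot|x,u)=\pi$ for all $x$ and $u$. Assumption~\ref{ass:tv} is trivially satisfied. Every policy has invariant measure $\pi$ and occupation measure $(1-\beta)\kappa+\beta\pi$.

\medskip\noindent\textbf{Step 2: Planning.}
Take as bins $\{1\}$ and the $M$ clusters $\{x_{s,1},\dots,x_{s,k}\}$, the latter with point masses at $x_{s,k}$. Then $\bar L(x_{s,j})\le\theta^j/M$, so $\int\bar L\,d\kappa\le\varepsilon$. Also $\int\bar L\,d\pi\le\eta\le\varepsilon$. Thus $\Phi_{M+1}\le\Lambda\le\varepsilon$, and Lemma~\ref{lem:bky} gives $\Eplan_{M+1}\le C_0\varepsilon$.

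\medskip\noindent\textbf{Step 3: Learning.}
Take any partition into $N\le kM/2$ bins, and the cost $c(x,u)=x$. Let $\hat c(x)$ be the mean of $\pi$ conditioned on the bin of $x$, and let $y(x)\ge x$ be the rightmost point of that bin. Then $\hat c(x)\ge y(x)-\eta$. From time $1$ on, the true and the learned model both have expected stage cost $\int x\,\pi(dx)$. Therefore
\[
\hat J-J^*=\int(\hat c(x)-x)\,\kappa(dx)\ge\int(y(x)-x)\,\kappa(dx)-\eta .
\]
At least $kM/2$ of the points $x_{s,j}$ are not rightmost in their bins. The distance from $x_{s,j}$ to the next point of $\X$ on its right is at least $(1-\theta)\theta^{j-1}/M$. Each such point therefore contributes at least
\[
\frac{\theta^{k-j}}{2M}\cdot\frac{\theta^{j-1}}{2M}=\frac{\theta^{k-1}}{4M^2}
\]
to the last integral. Hence $\hat J-J^*\ge\varepsilon/(8\theta)-\eta\ge\varepsilon/(16\theta)$. \qed

\end{document}
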